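# The Minimax Regret of Multiclass Classification with Diluted Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax regret of online classification with diluted bandit feedback. In each round, the learner proposes up to $m\ge 2$ of $k$ labels and is told only whether one of them is correct. It competes with the best of $N$ classifiers on an arbitrary sequence of $T$ examples. If each example has one correct label, the optimal regret is $\Theta(\frac km\log N)$, with no dependence on $T$. If each example has at most $s\ge2$ correct labels, the optimal regret grows like $T^{1/3}$ when $s\le m$ and like $T^{1/2}$ when $s>m$. For large classes and $m\le k/2$, the upper and lower bounds match in $k,m,N$ and $T$, up to factors that depend only on $s$.

## 1 Introduction

In online multiclass classification with full information, the learner sees the correct label after each prediction. With bandit feedback, it only learns whether its prediction was right [Kakade et al., 2008]. Against $N$ classifiers, bandit feedback permits regret $\mathcal O(\sqrt{kT\log N})$ [Auer et al., 2002]. For large classes, this is optimal up to logarithmic factors [Erez et al., 2024].

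Batra and Manwani [2021] introduced *diluted bandit feedback*. The learner proposes a candidate set of $m$ labels and receives one bit for the whole set. For linearly separable data, they report a mistake bound of $\mathcal O(T^{1-1/(m+2)})$, which worsens as $m$ grows. A larger set is more likely to be right, but a success says less about which label was responsible. Their work leaves open how these two effects balance.

Their motivating applications call for two versions of this question. In diagnosis, it is natural to assume one correct label. In advertising, a user may be willing to click on several advertisements, or on none. We therefore allow up to $s$ correct labels and answer both versions.

Write $\kappa=k/m$, $\Lambda=\ln N$ and $L=\ln(e\kappa)$. Our main result, Theorem 9, gives the following rates for large classes and $T\ge\kappa^2\Lambda$.

| Correct labels per example | Minimax regret |
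|---|---|
| exactly one | $\Theta(\kappa\Lambda)$ |
| at most $s$, with $2\le s\le m$ | $\Theta_s\big((\kappa^2\Lambda^2T/L)^{1/3}\big)$ |
| at most $s$, with $s>m$ | $\Theta_s\big(\sqrt{\Lambda T}+(\kappa^2\Lambda^2T/L)^{1/3}\big)$ |

The key contributions are as follows.

- In the original single-label setting, we give an algorithm with bounded regret on arbitrary data. For classes of Littlestone dimension $d$, its regret is $\mathcal O(\kappa d\log k)$, which is optimal in the worst case.
- With several correct labels, we show that the exponent of $T$ changes exactly at $m=s$, and that it *decreases* as $m$ grows.
- We prove matching lower bounds, including the factor $L$. The $T^{1/3}$ and $T^{1/2}$ bounds hold for i.i.d. data, even if some classifier is right whenever a correct label exists.

The closest earlier results use richer feedback. With full information, Bhaskara et al. [2023] obtain regret $\mathcal O(\log N)$ from two choices per round, and Moran et al. [2023] show that longer lists can make regret negative. Bhaskara et al. also give a $\tilde{\mathcal O}(k^{8/3}T^{1/3})$ upper bound for stochastic bandits with four separately observed probes. Erez and Koren [2025] study lists with separate feedback for each label, and compete against other lists. To our knowledge, none of the rates above was known under diluted feedback.

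The exponent $1/3$ is absent from the classification of finite partial monitoring games [Bartók et al., 2014]. That classification does not apply here, because the learner has more actions than its competitors.

## 2 Problem Setting: Diluted Bandit Feedback

Let $2\le m\le k/2$, and let $\mathcal H$ be a known class of maps $h:\mathcal X\to[k]$. An adversary fixes examples $\mathbf x^t\in\mathcal X$ and sets of correct labels $Y^t\subseteq[k]$ for $t=1,\dots,T$. In round $t$, the learner sees $\mathbf x^t$, chooses $S^t\subseteq[k]$ with $|S^t|\le m$, and observes only
$$z^t=\mathbb I\{S^t\cap Y^t\ne\emptyset\}.$$
There are two cases.

- **Case 1 ($s=1$).** Each $Y^t$ is a singleton $\{y^t\}$. This is the setting of Batra and Manwani. Our algorithm for this case plays exactly $m$ labels, as their protocol requires.
- **Case 2 ($s\ge2$).** Each $Y^t$ has at most $s$ elements and may be empty. Our algorithm for this case sometimes plays fewer than $m$ labels.

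We count the mistakes of the sets actually played, $\hat M=\sum_t(1-z^t)$.

**Definition 1 (Minimax Regret).** The regret of a learner is
$$\mathbb E[\hat M]-\min_{h\in\mathcal H}\sum_{t=1}^T\mathbb I\{h(\mathbf x^t)\notin Y^t\}.$$
The minimax regret of $\mathcal H$ is the least worst-case regret of a randomized learner. Its supremum over classes of size $N\ge2$ is denoted by $\mathcal R$.

The symbols $\lesssim$, $\gtrsim$ and $\Theta_s$ hide positive factors that depend only on $s$. We write $K_s$ for a sufficiently large constant depending only on $s$.

## 3 Proposed Approach

Both of our algorithms keep a weighted pool of experts. For a finite class, the experts are the classifiers, each with initial weight $1/N$. In a given round, $w_j$ denotes the fraction of the total weight that votes for label $j$.

### 3.1 One Correct Label: Anchored Exponential Weights

One position in the candidate set follows the weighted vote. The other positions supply information and also produce extra successes. These successes pay for the variance of the update. The same accounting idea appears in van der Hoeven [2020] and Bhaskara et al. [2023]. Here we need an estimator that makes it work with a single bit.

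> **Algorithm 1: Anchored Exponential Weights**
>
> Parameters: $q=\frac{m-1}{k-1}$ and $\eta=q/48$. In each round:
> 1. Compute $w$, draw an anchor $a\sim w$, and toss a fair coin.
> 2. On heads, play the set $S$ consisting of $a$ and a uniformly random set of $m-1$ other labels. Observe $z$. Set $\tilde U_a=0$ and, for $j\ne a$,
> $$\tilde U_j=\frac1{k-m}\left[m+z\left(\frac{k-2}{q}\,\mathbb I\{j\in S\}-2(k-1)\right)\right].$$
> 3. On tails, draw $b\sim w$ independently, play any $m$-set containing $a$ and $b$, and set $\tilde U=0$.
> 4. Multiply the weight of each expert that voted for $j$ by $\exp(\eta\tilde U_j)$.

**Lemma 2.** Let $y$ be the correct label. Condition on the anchor $a$ and on heads. Then, for every $j$,
$$\mathbb E[\tilde U_j]=\mathbb I\{y=j\}-\mathbb I\{y=a\},\qquad |\tilde U_j|\le 2/q.$$
Moreover, $\mathbb E[\tilde U_j^2]\le6/q$ if $y\in\{a,j\}$, and $\mathbb E[\tilde U_j^2]\le10$ otherwise.

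For infinite classes, we use copies of a deterministic full information learner $\mathcal A$ as experts, following Auer and Long [1999], Ben-David et al. [2009] and Hanneke et al. [2023]. The pool starts with one untrained copy of weight 1. The *$j$-child* of a copy in round $t$ is a duplicate that is additionally trained on $(\mathbf x^t,j)$. We add one step to each round.

> 5. If $z^t=0$, add all $k$ children of every copy. Otherwise, let $j^*$ maximize $w_j$, and add the $j^*$-child of every copy that did not vote for $j^*$. Each child receives $\zeta=6\eta^2/(k+1)$ times its parent's weight at the start of the round.

### 3.2 Several Correct Labels: Optimized Exploration

When $s\ge2$, one correct label can conceal another. The learner must sometimes omit its best label to find out what is behind it. We choose these rounds by exploration by optimisation [Lattimore and Szepesvári, 2020].

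Let $\mathbb S$ consist of the sets of size at most $m$ that are a union of at most $s$ labels and one, possibly empty, interval of $[k]$. For a positive distribution $\pi$ on $\mathbb S$ and a map $U:\mathbb S\times\{0,1\}\to\mathbb R^k$, define
$$\Gamma_w(\pi,U;a,Y)=\sum_{S\in\mathbb S}\pi(S)\Big[\mathbb I\{a\in Y\}-z_S+\lambda\ln\sum_b w_b\,e^{U_b(S,z_S)-U_a(S,z_S)}\Big],$$
where $z_S=\mathbb I\{S\cap Y\ne\emptyset\}$.

> **Algorithm 2: Optimized Exploration**
>
> Parameters: $\lambda,\delta>0$. In each round:
> 1. Compute $w$. Find $(\pi,U)$ with $\Gamma_w(\pi,U;a,Y)\le\delta+1/T$ for all $a\in[k]$ and all $|Y|\le s$.
> 2. Play $S\sim\pi$ and observe $z$.
> 3. Multiply the weight of each expert that voted for $j$ by $\exp(U_j(S,z))$.

In the variables $(\pi,\pi U)$, Step 1 is a convex program with $k^{\mathcal O(s)}$ variables and constraints. The next lemma reduces its analysis to a single round. It is a form of the duality of Lattimore and György [2021]. Below, $I(\cdot\,;\cdot)$ denotes mutual information.

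**Lemma 3.** Suppose that for every joint law of a label $A$ and a set $Y$ with $|Y|\le s$, some $S\in\mathbb S$ satisfies
$$\mathbb P(A\in Y)-\mathbb P(z_S=1)-\lambda I(A;z_S)\le\delta.\tag{1}$$
Then Step 1 is always feasible, and Algorithm 2 has regret at most $\lambda\Lambda+\delta T+1$.

## 4 Regret Bound Analysis

We begin with one correct label.

**Theorem 4.** Let $s=1$.

(a) On a finite class, Algorithm 1 has regret at most $192\,\kappa\ln N$ for every $T$.

(b) Let $G\subseteq[T]$ be such that $\mathcal A$ makes at most $d$ mistakes on every subsequence of $(\mathbf x^t,y^t)_{t\in G}$. Then Algorithm 1 with Step 5 satisfies
$$\mathbb E[\hat M]\le T-|G|+\mathcal O(\kappa d\ln k).$$
The algorithm does not need to know $G$, $d$ or $T$.

A class of Littlestone dimension $d$ has a deterministic learner making at most $d$ mistakes on every realizable sequence [Daniely et al., 2015]. If $\|\mathbf x^t\|\le1$, the multiclass Perceptron makes at most $2\|W^*\|_F^2$ mistakes on every sequence that $W^*$ separates with margin 1 [Crammer and Singer, 2003]. Using these learners in part (b) gives the following.

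**Corollary 5.** For $s=1$, every class of Littlestone dimension $d$ has minimax regret $\mathcal O(\kappa d\ln k)$. For examples of norm at most 1, there is a learner such that, for every matrix $W^*$,
$$\mathbb E[\hat M]\le\#\Big\{t:(W^*\mathbf x^t)_{y^t}-\max_{j\ne y^t}(W^*\mathbf x^t)_j<1\Big\}+\mathcal O(\kappa\|W^*\|_F^2\ln k).$$

The pool in Step 5 can grow exponentially, so Corollary 5 makes no claim of computational efficiency.

We now turn to several correct labels. The next lemma is the main technical step of the paper.

**Lemma 6.** Let $s\ge2$ and $\lambda\ge K_s\kappa$. The hypothesis of Lemma 3 holds with
$$\delta=K_s\left(\frac{\kappa^2}{\lambda^2L}+\frac{\mathbb I\{s>m\}}{\lambda}\right).$$

The proof shows that a difficult law must concentrate on a *core* of at most $s$ labels that are usually correct together. A competitive label outside the core can be detected by omitting the core, so such labels have probability of order $1/\lambda$. If the core leaves a free position, their advantage can also be tested cheaply. This supplies a second factor $1/\lambda$. The boundary case $s=m$ needs a separate argument.

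Combine Lemmas 3 and 6 with
$$\lambda=K_s\kappa+\Big(\frac{\kappa^2T}{L\Lambda}\Big)^{1/3}+\mathbb I\{s>m\}\sqrt{T/\Lambda}.$$

**Theorem 7.** For $s\ge2$ and all $N\ge2$ and $T\ge1$, Algorithm 2 has regret
$$\lesssim\ \kappa\Lambda+\Big(\frac{\kappa^2\Lambda^2T}{L}\Big)^{1/3}+\mathbb I\{s>m\}\sqrt{\Lambda T}.$$

## 5 Matching Lower Bounds

All our lower bounds follow from one lemma. An *instance* consists of a distribution $p$ on labels, a distribution $\nu_a$ on sets for each $a$ in its support, and reference probabilities $g_0(S)$. Define
$$g_a(S)=\mathbb P_{Y\sim\nu_a}(S\cap Y\ne\emptyset),\qquad r_a(S)=g_a(\{a\})-g_a(S),\qquad J_a(S)=\mathrm{kl}(g_a(S),g_0(S)).$$
Here $\mathrm{kl}$ is the Bernoulli relative entropy. Let $\bar r$ and $\bar J$ be the averages over $a\sim p$.

**Lemma 8.** Let $\rho,\lambda>0$. Suppose that, for all $|S|\le m$ and all $a$ in the support of $p$,
$$r_a(S)\ge-\rho,\qquad J_a(S)\le k,\qquad \bar r(S)\ge\max\{\rho,\lambda\bar J(S)\}.$$
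Suppose also that, for some random example $\mathbf x$, the labels $(h(\mathbf x))_{h\in\mathcal H}$ are pairwise independent with law $p$. If $N\ge\max\{(kT)^8,e^{100}\}$ and $\rho T\le\lambda\Lambda/64$, then the minimax regret of $\mathcal H$ is at least $\rho T/2-N^{-1/16}$.

Three instances, together with Theorems 4 and 7, give the main result.

**Theorem 9.** Let $2\le m\le k/2$, $T\ge\kappa^2\Lambda$ and $N\ge K_s(kT)^8$. Then
$$\mathcal R=\begin{cases}\Theta(\kappa\Lambda),&s=1,\\[2pt] \Theta_s\big((\kappa^2\Lambda^2T/L)^{1/3}\big),&2\le s\le m,\\[2pt] \Theta_s\big((\kappa^2\Lambda^2T/L)^{1/3}+\sqrt{\Lambda T}\big),&s>m.\end{cases}$$

**Corollary 10.** Let $s=1$ and $m\le k/4$, and let $d$ exceed an absolute constant. For $T\ge\kappa^2d\ln k$, the largest minimax regret among classes of Littlestone dimension at most $d$ is $\Theta(\kappa d\ln k)$.

For comparison, we record a simple baseline without dilution. It shows that the powers of $T$ in Theorem 9 come entirely from merging the $m$ answers into one bit.

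**Proposition 11.** If the learner observes $S^t\cap Y^t$, then regret at most $16\kappa\Lambda$ is achievable for every $s$ and $T$.

## 6 Conclusion

This paper found the optimal regret under diluted bandit feedback. With one correct label, a second candidate already removes the dependence on the horizon. With several correct labels, dilution costs $T^{1/3}$ if the candidate set can hold all of them, and $T^{1/2}$ otherwise. We have not determined the optimal dependence on $s$, or the rates for classes that are small relative to $T$. Attaining these rates without enumerating experts also remains open.

---

# Supplementary Material

## A Proof of Lemma 2

The claims are immediate for $j=a$, so let $j\ne a$. There are three cases.

| Case | $\mathbb E[z]$ | $\mathbb E[z\,\mathbb I\{j\in S\}]$ | $(k-m)\,\mathbb E[\tilde U_j]$ |
|---|---|---|---|
| $y=a$ | $1$ | $q$ | $m-k$ |
| $y=j$ | $q$ | $q$ | $k-m$ |
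| $y\notin\{a,j\}$ | $q$ | $q\frac{m-2}{k-2}\le q^2$ | $0$ |

This proves the formula for the mean.

If $z=0$, then $\tilde U_j=m/(k-m)\in(0,1]$. If $z=1$ and $j\notin S$, then $|\tilde U_j|=2+\frac{m-2}{k-m}\le3$. By the second row, the remaining value $u$ satisfies $qu+(1-q)\frac m{k-m}=1$, so $0\le u\le1/q$. Hence
$$|\tilde U_j|\le\max\{3,1/q\},\qquad \tilde U_j^2\le9+z\,\mathbb I\{j\in S\}/q^2.$$
The other claims follow from the table and $q\le1/2$. ∎

## B Proof of Lemma 3

**Feasibility.** The function $\Gamma_w$ is continuous and convex in $(\pi,\pi U)$, because the perspective of log-sum-exp is convex. Its expectation is linear in the law of $(A,Y)$, and these laws form a compact simplex. The minimax theorem [Sion, 1958] gives
$$\inf_{\pi,U}\max_{a,Y}\Gamma_w=\sup_{\text{laws of }(A,Y)}\ \inf_{\pi,U}\mathbb E[\Gamma_w(\pi,U;A,Y)].$$

Fix a law and $\epsilon>0$. Set
$$e^{U_b(S,z)}=\epsilon+\frac{\mathbb P(z_S=z\mid A=b)}{\mathbb P(z_S=z)},$$
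interpreting the ratio as 1 when it is undefined. Then $\mathbb E[U_A(S,z_S)]\ge I(A;z_S)$. By Jensen's inequality,
$$\mathbb E\Big[\ln\sum_bw_be^{U_b(S,z_S)}\Big]\le\ln(1+\epsilon).$$
Let $\pi$ concentrate on a set satisfying (1), and let $\epsilon\to0$. The minimax value is at most $\delta$, so Step 1 is feasible.

**Regret.** Fix $h$, and let $P^t(h)$ be its normalized weight before round $t$. For $a=h(\mathbf x^t)$, the logarithm in $\Gamma_w$, evaluated at the played set, equals $\ln(P^t(h)/P^{t+1}(h))$. These logarithms sum to at least $-\Lambda$. Summing the constraints of Step 1 at $(h(\mathbf x^t),Y^t)$ and taking expectations proves the bound. ∎

## C Proof of Theorem 4

Condition on the past, and let $y$ be the current label. Put $u=1-w_y$ and $\sigma=u(q+w_y)$. The probability of a mistake is at most
$$\tfrac12u(1-q)+\tfrac12u^2=u-\sigma/2.\tag{2}$$
Averaging Lemma 2 over the anchor and the coin gives
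$$\mathbb E[\tilde U_j]=\tfrac12\big(u-\mathbb I\{j\ne y\}\big),\qquad \mathbb E\Big[\sum_jw_j\tilde U_j\Big]=0.\tag{3}$$
Splitting according to whether $a=y$, and using $\tilde U_a=0$, we also get
$$\mathbb E\Big[\sum_jw_j\tilde U_j^2\Big]\le\frac12\Big[w_y\frac{6u}q+u\Big(\frac{6w_y}q+10\Big)\Big]\le\frac{6\sigma}q.$$

**Upper bound on the total weight.** We have $e^x\le1+x+x^2$ for $|x|\le1$. The expected relative increase in total weight from Step 4 is therefore at most $6\eta^2\sigma/q$.

A mistake has probability at most $u$, and $1-w_{j^*}\le u$. So Step 5 adds at most $\zeta(k+1)u\le6\eta^2\sigma/q$ to this expectation. Since $\ln(1+x)\le x$, the final total weight $\Omega$ satisfies
$$\mathbb E[\ln\Omega]\le\frac{12\eta^2}q\,\mathbb E\sum_t\sigma^t=\frac\eta4\,\mathbb E\sum_t\sigma^t.\tag{4}$$

**Part (a).** Let $h$ make $M_h$ mistakes. By (3), its expected final log-weight is
$$-\Lambda+\frac\eta2\Big(\mathbb E\sum_tu^t-M_h\Big).$$
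This is at most $\mathbb E[\ln\Omega]$. Equations (2) and (4) give $\mathbb E[\hat M]\le M_h+2\Lambda/\eta$. Finally, $2/\eta=96/q\le192\kappa$.

**Part (b).** We track one copy, starting with the untrained one. Call a round *bad* if it lies in $G$ and the tracked copy errs. If the $y^t$-child of the tracked copy is created in a bad round, we switch to that child.

The tracked copy is trained on a subsequence of $G$ on which $\mathcal A$ errs at every example. There are therefore at most $d$ switches.

Whether a round is bad is determined by the past. In a bad round with $y=j^*$, a switch is certain. If $y\ne j^*$, then $u\ge1/2$. A mistake, and hence a switch, then has probability at least $\frac12u(1-q)\ge\frac18$. Thus the expected number of bad rounds is at most $8d$. The tracked copy makes at most $T-|G|+8d$ mistakes in expectation.

At a switch, the tracked log-weight changes by $\ln\zeta$ in place of $\eta\tilde U_j\le1$. The calculation in part (a) therefore applies with $\Lambda$ replaced by $d\ln(e/\zeta)$. It gives
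$$\mathbb E[\hat M]\le T-|G|+8d+192\,\kappa d\ln(e/\zeta).$$
Since $1/\zeta=\mathcal O(k^3)$, the result follows. ∎

## D Proof of Lemma 6

The constants hidden by $\lesssim$ in this proof do not depend on $K_s$. By taking $K_s$ large, we can absorb a term $\lesssim\kappa\rho/\lambda$ into a left-hand side $\rho$.

**Normalization.** Let $V=\mathbb P(A\in Y)$. We may assume $V>0$. Define
$$p_a=\mathbb P(A=a),\qquad f(S)=\frac{\mathbb P(z_S=1)}V,\qquad f_a(S)=\frac{\mathbb P(z_S=1\mid A=a)}V,$$
with $f_a=f$ if $p_a=0$. Also define
$$\mu_a=f(\{a\}),\qquad v_a=f_a(\{a\}),\qquad r(S)=1-f(S),\qquad E(G)=\sum_{a\in G}p_a(v_a-1)_+.$$
Since $\sum_ap_av_a=1$, we have
$$r(S)=\sum_ap_a\big(v_a-f_a(S)\big),\qquad \sum_ap_a(1-v_a)_+=E([k]).\tag{5}$$

Let $D(x,y)=x\ln(x/y)-x+y$ and $D_a(S)=D(f_a(S),f(S))$. The function $D$ is homogeneous and satisfies $D(x,y)\ge(\sqrt x-\sqrt y)^2$. On $x\ge y$, it increases in $x$ and decreases in $y$. For $y\le1$, the square-root inequality gives
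$$|x-y|\le D(x,y)+2\sqrt{D(x,y)},\qquad |\min\{x,1\}-y|\le2\sqrt{D(x,y)}.\tag{6}$$

Since $\mathrm{kl}(x,y)=D(x,y)+D(1-x,1-y)$, we have $I(A;z_S)\ge V\sum_ap_aD_a(S)$. If the left side of (1) is nonpositive for some $S$, we are done. We may thus assume that every $S\in\mathbb S$ satisfies
$$\sum_ap_aD_a(S)<\frac{r(S)}\lambda\le\frac1\lambda.\tag{7}$$
In particular, $f(S)<1$.

Set
$$M=\max\{1,\kappa V\},\qquad \omega=\frac{\kappa^2}{\lambda^2\ln(eM)}.$$
We have $V\le M/\kappa$ and $1\le M\le\kappa$, and $M/\ln(eM)$ is increasing. Hence $V\omega\le\kappa^2/(\lambda^2L)$. The left side of (1) is at most $Vr(S)$, so it suffices to find $S$ with
$$r(S)\lesssim\omega+\mathbb I\{s>m\}/\lambda.\tag{8}$$

**Step 1: Bounding the advantage of a group of labels.** If $a\in S$, then $v_a-1\le f_a(S)-f(S)$. Suppose that $G$ is covered by $n$ sets in $\mathbb S$, each with $r(S)\le\rho$. Equations (6) and (7), with Cauchy–Schwarz, give
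$$E(G)\le\frac{n\rho}\lambda+2\sqrt{\frac{p(G)\,n\rho}\lambda}.\tag{9}$$

For $Q\subseteq[k]$ with $|Q|\le s$ and $|Q|<m$, let
$$\rho(Q)=\max\{r(S):Q\subseteq S\in\mathbb S\}.$$
Adding intervals of length $m-|Q|\ge m/(s+1)$ to $Q$ covers $[k]$ with $\lesssim\kappa$ sets. Thus, for every $G$,
$$E(G)\lesssim\frac{\kappa\rho(Q)}\lambda+\sqrt{\frac{p(G)\,\kappa\rho(Q)}\lambda}.\tag{10}$$
Taking $Q=\emptyset$ gives $E([k])\lesssim\sqrt{\kappa/\lambda}$.

**Step 2: Unexpectedly good labels are rare.** Put $\epsilon=1/(4s)$. For $\theta\in\{\epsilon,\epsilon/4\}$, define
$$B_\theta=\{a:\mu_a\le1-\theta,\ v_a\ge1-\theta/2\}.$$
We claim that
$$p(B_\theta)\lesssim\frac{\kappa}{\lambda\ln(eM)}.\tag{11}$$

At most $2\kappa$ intervals in $\mathbb S$ cover $[k]$, and each has $f(S)<1$. So $\mathbb P(Y\ne\emptyset)\le\min\{1,2\kappa V\}$, which implies
$$\sum_a\mu_a=\frac{\mathbb E|Y|}{V}\le\frac{2s\kappa}M.$$

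Let $\beta=1/(8\sqrt M)$, and call $a$ *heavy* if $\mu_a>\beta$. There are at most $16s\kappa/\sqrt M$ heavy labels. For $a\in B_\theta$, (7) applied to $\{a\}$ gives $p_aD(1-\theta/2,1-\theta)\le1/\lambda$. The heavy labels in $B_\theta$ therefore have mass $\lesssim\kappa/(\lambda\sqrt M)$, which is within (11).

Scan the other labels in increasing order and group them into intervals. Close an interval when it has $m$ labels, when its total $\mu$-mass exceeds $\beta$, or when the next label is heavy. This produces $\lesssim\kappa$ intervals, each with $f(S)\le2\beta\le1/4$. If $a\in B_\theta$ lies in such an interval, then
$$D_a(S)\ge D(\tfrac12,2\beta)=\frac12\ln(2\sqrt M)-\frac12+\frac1{4\sqrt M}\gtrsim\ln(eM).$$
Summing (7) over the intervals proves (11).

**Step 3: The core.** Define
$$C=\{a:\mu_a>1-\epsilon\},\qquad B=B_\epsilon,\qquad \phi=p(B).$$
By (11), $\phi\kappa/\lambda\lesssim\omega$. Every label outside $B\cup C$ has $v_a<1-\epsilon/2$.

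For distinct $a,b\in C$,
$$\mathbb P(a\in Y,\ b\notin Y)/V=f(\{a,b\})-\mu_b<\epsilon.$$
If $C$ had $s+1$ elements, they would all lie in $Y$ with probability at least $V(1-(s+1)\epsilon)>0$. Hence $|C|\le s$.

By (5) and Step 1, the labels with $v_a<1-\epsilon/8$ have mass $\lesssim\sqrt{\kappa/\lambda}$. Together with $B_{\epsilon/4}$, they have mass at most $1/2$ when $K_s$ is large. All other labels have $\mu_a>1-\epsilon/4$ and so lie in $C$. There is therefore a label $o\in C$ with
$$\mu_o>1-\epsilon/4,\qquad p_o\ge1/(2s).$$

**Step 4: Sets containing $o$.** Let $o\in S\in\mathbb S$ and $G=(B\cup C)\setminus S$. We bound the terms of the first sum in (5).

- If $a\in S$, then $v_a-f_a(S)\le0$.
- If $a\notin B\cup C$, then $v_a\le f(S)-\epsilon/4$. By (6),
$$v_a-f_a(S)\le2\sqrt{D_a(S)}-\epsilon/4\le4D_a(S)/\epsilon.$$
- If $a\in G$, then (6) gives $v_a-f_a(S)\le(v_a-1)_++r(S)+2\sqrt{D_a(S)}$.

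Summing and using (7),
$$r(S)\le E(G)+p(G)r(S)+2\sqrt{\frac{p(G)r(S)}\lambda}+\frac{4r(S)}{\epsilon\lambda}.$$
Since $p(G)\le1-1/(2s)$, this yields
$$r(S)\lesssim E(G)+p(G)/\lambda.\tag{12}$$

**Step 5: The case $s>m$.** Let $\rho=\rho(\{o\})$. Apply (9) to $C$ using the sets $\{o,a\}$, and apply (10) to $B$. No other label contributes to $E$, so
$$E([k])\lesssim\kappa\rho/\lambda+\sqrt{(\omega+1/\lambda)\rho}.$$
By (12), $\rho\lesssim E([k])+1/\lambda$. Solving these inequalities gives
$$\rho(\{o\})\lesssim\omega+1/\lambda,\qquad E([k])\lesssim\omega+1/\lambda.\tag{13}$$
These bounds hold for every $s\ge2$, and they prove (8) when $s>m$.

**Step 6: The core leaves a free position.** Suppose that $|C|<m$, and let $\rho=\rho(C)$. For $S\supseteq C$, the set $G$ in (12) lies in $B$. Equations (10) and (12) give
$$\rho\lesssim\kappa\rho/\lambda+\sqrt{\omega\rho}+\omega.$$
Hence $\rho\lesssim\omega$, which proves (8).

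**Step 7: The core fills the candidate set.** The only remaining case is $|C|=m=s$, where $k=s\kappa$. Choose $i\in C\setminus\{o\}$ with the least probability $\psi=p_i$. Every $j\in C$ then has $p_j\ge\psi/(2s)$.

Let $\rho=\rho(C\setminus\{i\})$. Since $r(C)\le\rho$, (9) gives $E(\{i\})\lesssim\rho/\lambda+\sqrt{\psi\rho/\lambda}$. Combining this with (10) for $B$ and with (12),
$$\rho\lesssim\kappa\rho/\lambda+\sqrt{(\omega+\psi/\lambda)\rho}+\omega+\psi/\lambda.$$
Thus $\rho\lesssim\omega+\psi/\lambda$. If $\psi/\lambda\le\omega$, we are done. Otherwise $\psi>0$ and $\omega<1/\lambda$, and with (13) we obtain
$$\rho\lesssim\psi/\lambda,\qquad E([k])\lesssim1/\lambda.\tag{14}$$

We now sharpen the bound on $\phi$. If $S\in\mathbb S$ contains some $j\in C$, then (5), (6), (7) and (14) give
$$r(S)\le(1-v_j)_++\min\{f_j(S),1\}-f(S)\lesssim\frac1{\lambda\psi}+\sqrt{\frac{r(S)}{\lambda\psi}}.$$
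So every such set has $r(S)\lesssim1/(\lambda\psi)$.

Fix $a\in B$. We claim that $|f_a(S)-f(S)|\ge\epsilon$ for some $S$ of the form $\{j\}$ or $\{j,a\}$ with $j\in C$. If not, then for every $j\in C$,
$$\frac{\mathbb P(a\in Y,\ j\notin Y\mid A=a)}V=f_a(\{j,a\})-f_a(\{j\})<(1+\epsilon)-(1-2\epsilon)=3\epsilon.$$
This implies
$$\mathbb P(Y\supseteq C\cup\{a\}\mid A=a)\ge V(v_a-3s\epsilon)>0,$$
which contradicts $|Y|\le s$.

For the set given by the claim, (6) implies $D_a(S)\gtrsim1$. By (7), $p_a\lesssim1/(\lambda^2\psi)$. Summing over $a\in B$ gives $\phi\lesssim\kappa/(\lambda^2\psi)$.

Finally, apply (12) with $S=C$, and then (10) with $Q=C\setminus\{i\}$. By (14), the factor $\psi$ cancels in the product $\phi\rho$, so
$$r(C)\lesssim\frac{\kappa\rho}\lambda+\sqrt{\frac{\phi\kappa\rho}\lambda}+\frac\phi\lambda\lesssim\frac\kappa{\lambda^2}+\omega\lesssim\omega.$$
The last step uses $\ln(eM)\le\kappa$. This proves (8) in every case. ∎

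## E Proof of Lemma 8

Draw $h^*$ uniformly from $\mathcal H$. Draw independent copies $\mathbf x^t$ of $\mathbf x$, put $A^t=h^*(\mathbf x^t)$, and draw $Y^t\sim\nu_{A^t}$. By averaging, it suffices to bound the expected regret of a deterministic learner against $h^*$.

Let $\mathcal F_t$ be its history after round $t$. Write $\mathrm{Ber}(z;g)=g^z(1-g)^{1-z}$, and define
$$\ell_t(h)=\prod_{i\le t}\frac{\mathrm{Ber}(z^i;g_{h(\mathbf x^i)}(S^i))}{\mathrm{Ber}(z^i;g_0(S^i))},\qquad \bar\ell_t=\frac1N\sum_h\ell_t(h).$$
The denominators are almost surely positive, since each $J_a$ is finite. The posterior of $h^*$ is $\pi_t(h)=\ell_t(h)/(N\bar\ell_t)$. Let $\tau$ be the first time that $\pi_t(h^*)>N^{-1/2}$, with $\tau=\infty$ if this never happens.

**Before $\tau$, the label $A^t$ looks like a fresh draw from $p$.** Let $H_t$ be the set of $h$ with $\pi_i(h)\le N^{-1/2}$ for all $i<t$. It is determined by $\mathcal F_{t-1}$, and $\{\tau\ge t\}=\{h^*\in H_t\}$. Thus
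$$\hat p_a:=\mathbb P(\tau\ge t,\ A^t=a\mid\mathcal F_{t-1},\mathbf x^t)=\sum_{h\in H_t}\pi_{t-1}(h)\,\mathbb I\{h(\mathbf x^t)=a\}.$$
Given $\mathcal F_{t-1}$, this has mean $\pi_{t-1}(H_t)p_a$. By pairwise independence, its variance is at most $p_aN^{-1/2}$. Therefore
$$\mathbb E\sum_a|\hat p_a-\pi_{t-1}(H_t)p_a|\le\sqrt k\,N^{-1/4}.$$

The set $S^t$ is determined by $(\mathcal F_{t-1},\mathbf x^t)$. So for any numbers $|F_a(S)|\le k$, with average $\bar F(S)$ under $p$,
$$\Big|\mathbb E\sum_{t\le\tau\wedge T}\big(F_{A^t}(S^t)-\bar F(S^t)\big)\Big|\le Tk^{3/2}N^{-1/4}\le N^{-1/16}.\tag{15}$$

Put $R=\mathbb E\sum_{t\le\tau\wedge T}\bar r(S^t)$ and $\beta=\mathbb P(\tau\le T)$. Apply (15) with $F=r$, and use $r_a\ge-\rho$ after time $\tau$. This gives
$$\text{regret}\ge R-\rho T\beta-N^{-1/16},\qquad R\ge\rho T(1-\beta).\tag{16}$$

**Reaching $\tau$ requires regret.** Let $Z=\ln\ell_{\tau\wedge T}(h^*)$. By (15) with $F=J$,
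$$\mathbb E[Z]=\mathbb E\sum_{t\le\tau\wedge T}J_{A^t}(S^t)\le R/\lambda+1.$$
Given $h^*$, the inverse likelihood ratio $1/\ell_t(h^*)$ is a nonnegative supermartingale. Hence $\mathbb E[(-Z)_+]\le\mathbb E[e^{-Z}]\le1$, and $\mathbb E[Z_+]\le R/\lambda+2$.

Likewise, $1/\bar\ell_t$ is a nonnegative supermartingale with respect to $\mathcal F_t$. By the maximal inequality, $\bar\ell_t\ge N^{-1/4}$ for all $t$, except with probability at most $N^{-1/4}$. Outside this exception, $\tau\le T$ implies $Z>\Lambda/4$. Markov's inequality gives
$$\beta\le N^{-1/4}+\frac{4(R/\lambda+2)}\Lambda.$$

If $R\ge2\rho T$, then (16) proves the lemma. Otherwise $R\le\lambda\Lambda/32$, so $\beta\le N^{-1/4}+1/8+8/\Lambda\le1/4$. Then (16) gives regret at least $\rho T/2-N^{-1/16}$. ∎

## F Proof of Theorem 9

The upper bounds follow from Theorems 4 and 7. The term $\kappa\Lambda$ in Theorem 7 is dominated because $T\ge\kappa^2\Lambda\ge\kappa\Lambda L$.

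For the lower bounds, let $\mathcal X=[k]^N$, and let $\mathcal H$ consist of the coordinate maps. Drawing the coordinates independently from $p$ gives the independence required by Lemma 8. We use the standard inequalities
$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)},\qquad \mathrm{kl}(x,y)\le\ln\frac1y\quad(0<y\le\tfrac12).$$
In each instance below, either $g_0(S)\in[\frac1{2k},\frac12]$, or $g_0(S)=g_a(S)=0$ for all $a$. Hence $J_a\le k$. The error $N^{-1/16}$ is negligible once $K_s$ is large.

**Instance 1: $s=1$.** Let $p$ be uniform, and set $\theta=4/(\kappa+4)$ and $\rho=\theta/4=(1-\theta)/\kappa$. Under $\nu_a$, the correct label is $a$ with probability $\theta$, and is uniform on $[k]$ otherwise. Take $g_0(S)=|S|/k$. Then
$$r_a(S)=\theta\,\mathbb I\{a\notin S\}-(1-\theta)\frac{|S|-1}k\ge-\rho,\qquad \bar r(S)\ge\frac\theta2-\rho=\rho.$$
Also, $g_a(S)-g_0(S)=\theta(\mathbb I\{a\in S\}-|S|/k)$, so $\bar J(S)\le\theta^2$. We may take $\lambda=\rho/\theta^2=(\kappa+4)/16$.

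Apply Lemma 8 to the first $T'=\lfloor(\kappa+4)^2\Lambda/1024\rfloor\le T$ rounds. This gives regret $\gtrsim\kappa\Lambda$. Fill the other rounds with an example on which all classifiers agree and are correct. Those rounds cannot reduce the regret.

**Instance 2: $s\ge2$.** We use a default label and rare deviations from it, as in Erez et al. [2024]. Here the default label also conceals the deviating label. Set
$$\Delta=\Big(\frac{\kappa\Lambda L}{384\,T}\Big)^{1/3}<\frac14,\qquad \phi=\frac\Delta L,\qquad p_1=1-\phi,\qquad p_a=\frac\phi{k-1}\quad(a\ne1).$$

- Under $\nu_1$, with probability $1/2$ let $Y=\{1,b\}$, where $b$ is uniform on $\{2,\dots,k\}$. Otherwise let $Y=\emptyset$.
- Under $\nu_a$ with $a\ne1$, let $Y=\{1,a\}$ with probability $1/2$, $Y=\{a\}$ with probability $\Delta$, and $Y=\emptyset$ otherwise.

Under each $\nu_a$, every nonempty $Y$ contains $a$. Hence $r_a\ge0$. There are two kinds of candidate sets.

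If $1\in S$, take $g_0(S)=1/2$. Then $g_1(S)=1/2$, and $g_a(S)=1/2+\Delta\,\mathbb I\{a\in S\}$ for $a\ne1$. Since $\frac{m-1}{k-1}\le\frac1\kappa\le\frac12$,
$$\bar r(S)\ge\phi\Delta/2,\qquad \bar J(S)\le4\phi\Delta^2/\kappa.$$

If $1\notin S$, let $u=|S|/(k-1)\le\min\{2/3,2/\kappa\}$, and take $g_0(S)=g_1(S)=u/2$. For $a\ne1$, we have $g_a(S)=(1/2+\Delta)\,\mathbb I\{a\in S\}$. Using $\mathrm{kl}(0,u/2)\le u$,
$$\bar r(S)\ge\frac{1-u}2\ge\frac16,\qquad \bar J(S)\le\phi\,u\ln\frac{2e}u\le\frac{2\phi L}\kappa=\frac{2\Delta}\kappa.$$

Both cases allow $\rho=\Delta^2/(2L)$ and $\lambda=\kappa/(12\Delta)$. Our choice of $\Delta$ makes $\rho T=\lambda\Lambda/64$. Lemma 8 gives regret
$$\gtrsim\frac{\Delta^2T}L\gtrsim\Big(\frac{\kappa^2\Lambda^2T}L\Big)^{1/3}.$$

**Instance 3: $s>m$.** Let $p$ be uniform on $C=\{1,\dots,m+1\}$, and set $\Delta=\frac1{16}\sqrt{\Lambda/T}$. Under $\nu_a$, let $Y=C$ with probability $1/2$, $Y=\{a\}$ with probability $\Delta$, and $Y=\emptyset$ otherwise. Again $r_a\ge0$.

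If $S$ meets $C$, take $g_0(S)=1/2$. The set omits some label of $C$, so $\bar r(S)\ge\Delta/s$, while $\bar J(S)\le4\Delta^2$. If $S$ is disjoint from $C$, take $g_0(S)=0$. Then $\bar r(S)\ge1/2$ and $\bar J(S)=0$.

We may take $\rho=\Delta/s$ and $\lambda=1/(4s\Delta)$, for which $\rho T=\lambda\Lambda/64$. Lemma 8 gives regret $\gtrsim\sqrt{\Lambda T}$.

When $s>m$, Instances 2 and 3 both apply. The larger of their two bounds is at least half their sum. ∎

## G Proof of Corollary 10

The upper bound is Corollary 5. For the lower bound, we use linear functions over a finite field, as in Long [2017].

Let $k'$ be the largest power of two not exceeding $k$, so that $m\le k'/2$. Identify $k'$ of the labels with the field $\mathbb F_{k'}$. The other labels will never be correct, so they can be deleted from any candidate set. Define
$$h_{\mathbf v}(\mathbf x,x_0)=\langle\mathbf v,\mathbf x\rangle+x_0,\qquad \mathbf v\in\mathbb F_{k'}^d.$$
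Each mistake of a consistent full information learner reduces the dimension of the affine space of consistent $\mathbf v$. The Littlestone dimension is therefore at most $d$.

For uniform $(\mathbf x,x_0)$, the predictions are uniform and pairwise independent. All classifiers agree when $\mathbf x=0$. We can thus use Instance 1 with $k'$ labels and $N=(k')^d$. It uses $T'\le\kappa^2d\ln k$ rounds, and $N\ge\max\{(k'T')^8,e^{100}\}$ once $d$ exceeds an absolute constant. The resulting regret is $\gtrsim(k'/m)\,d\ln k'\gtrsim\kappa d\ln k$. ∎

## H Proof of Proposition 11

Run Algorithm 1 with $\eta=q/4$. On heads, use
$$\tilde U_j=\frac{\mathbb I\{j\in S\}}q\big(\mathbb I\{j\in Y\}-\mathbb I\{a\in Y\}\big).$$
Let $v=\sum_{j\in Y}w_j$. The success probability is at least $v+v(1-v)/2$. Averaging over all draws in the round,
$$\mathbb E[\tilde U_j]=\tfrac12\big(\mathbb I\{j\in Y\}-v\big),\qquad \mathbb E\Big[\sum_jw_j\tilde U_j^2\Big]=\frac{v(1-v)}q.$$
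Compare the log-weight of $h$ with the logarithm of the total weight, as in Section C. This gives
$$\mathbb E\sum_t\big(\mathbb I\{h(\mathbf x^t)\in Y^t\}-v^t\big)\le\frac{8\Lambda}q+\frac12\,\mathbb E\sum_tv^t(1-v^t).$$
The regret is therefore at most $8\Lambda/q\le16\kappa\Lambda$. ∎
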